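# Sharp Error Bounds for the SMC-MeMBer and SMC-CBMeMBer Filters with Many Tracks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds are derived for sequential Monte Carlo (SMC) implementations of the multitarget multi-Bernoulli (MeMBer) filter and its cardinality-balanced (CBMeMBer) versions, for a fixed measurement sequence and time horizon. We assume that the missed-detection denominators of the exact filter are bounded below and that its normalized likelihoods have bounded overlap. The CBMeMBer filters need further lower bounds on the predicted mass at each measurement. General proposals need bounded importance ratios and a survival probability bounded below. We prove a Bernstein-type inequality whose constants do not depend on the numbers of tracks, targets, or measurements. Let $L$ be the number of particles per track, and suppose it exceeds a constant multiple of the logarithm of the number of tracks. Then a bounded linear statistic of mass $m$ has mean-square error $O(m/L+(m^2+1)/L^2)$. A measurement-updated track supported by an effective number $N$ of targets has mean-square error $O(1/(NL)+1/L^2)$. Examples show that these orders are attained and that the constants must grow exponentially with the horizon.

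## 1. Introduction

The MeMBer filter of Mahler [1] and the CBMeMBer filter of Vo et al. [2] represent a multitarget state by a list of hypothesized tracks. Each track has an existence probability and a state density. In nonlinear models each density is approximated by particles, and one needs to know how many particles a track requires.

In 2012, Lian et al. [3] proved that the mean-square error of each track is $O(1/L)$, where $L$ is the smallest number of particles per track. Their constants are finite only if the detection probability is bounded away from one, and the survival probability and the likelihoods are bounded away from zero. At each update they involve the square of
$$\frac{\sup\psi}{\inf\psi}\cdot\frac{\text{number of tracks}}{\text{expected number of targets}},$$
where $\psi$ is a likelihood. For a Gaussian position sensor this quantity is infinite on $\mathbb R^d$, and on a bounded region it grows exponentially with the squared diameter.

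For the probability hypothesis density (PHD) filter, mean-square convergence was proved by Clark and Bell [4], and $L^p$ bounds and a central limit theorem by Johansen et al. [5]. Caron et al. [6] obtained $L^p$ and Gaussian tail bounds for general measure-valued flows. Their bounds are uniform in time for the Bernoulli and PHD filters under stability conditions. Del Moral and Rio [7] proved Bernstein inequalities for general mean field particle models. These general bounds are expressed through supremum norms of test functions and do not resolve a single track in a large scene. With $n$ targets and $nL$ particles, an error of order $(nL)^{-1/2}$ for the normalized intensity gives only $(n/L)^{1/2}$ for one track. Finer results are available for single-target models, including sharp bias estimates [8] and dimension-free bounds for localized particle filters [9].

This paper gives bounds for multi-Bernoulli filters that scale with the mass of the quantity being estimated. The size of the scene enters only through the requirement that $L$ exceed a multiple of the logarithm of the number of tracks. The assumptions, listed in Section 4, allow the likelihood to vanish and the detection probability to equal one. The results also cover the original CBMeMBer update of [2], which was set aside in [3]. For bootstrap proposals, they cover particle numbers proportional to existence probabilities and unbiased pruning. The bounds are not uniform in time, and Section 5 shows that under these assumptions they cannot be.

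The proof uses the standard backward decomposition along the exact flow [10], the notion of a self-bounding function [11], and an exchangeable-pair argument in the manner of Chatterjee [12]. A related Bernstein inequality, for functions of bounded interaction, is due to Maurer [13]. The new step is a class of self-bounding functionals that is preserved by the multi-Bernoulli recursions, with constants free of the number of tracks. A single interpolation argument then controls both bias and fluctuations in this class.

## 2. MeMBer and CBMeMBer Filters

Let $E$ be a measurable state space. We identify a track $(r^{(i)},p^{(i)})$ with the measure $\gamma^{(i)}=r^{(i)}p^{(i)}$. A list of tracks with finite label set $I$ is then a measure $\gamma$ on $I\times E$, with
$$\langle\gamma,\varphi\rangle=\sum_{i\in I}r^{(i)}\langle p^{(i)},\varphi(i,\cdot)\rangle .$$
Suitable choices of $\varphi$ give one existence probability, the expected number of targets in a region, or the expected total number. The measurement sets $Z_1,Z_2,\dots$ are fixed throughout.

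*Prediction.* Let $Q_k(x,dy)=p_{S,k}(x)f_{k|k-1}(dy\mid x)$. The predicted list $\gamma_{k|k-1}$ consists of the tracks $\gamma^{(i)}_{k-1}Q_k$ and the birth tracks $r^{(i)}_{\Gamma,k}p^{(i)}_{\Gamma,k}$.

*Update.* We drop the time index and write $\gamma^{(i)}$ and $r^{(i)}$ for the predicted quantities. Put
$$d_i=1-\langle\gamma^{(i)},p_D\rangle,\qquad \alpha^{(i)}=\frac{\gamma^{(i)}}{d_i},\qquad \beta^{(i)}=\frac{1-r^{(i)}}{d_i}\,\alpha^{(i)},\qquad o^{(i)}=\frac{\gamma^{(i)}}{1-r^{(i)}}. \tag{2.1}$$
For a measurement $z\in Z$ with likelihood $\psi_z\ge0$ and clutter intensity $\kappa_z\ge0$, put
$$a_z=\sum_i\langle\alpha^{(i)},\psi_z\rangle,\qquad b_z=\sum_i\langle\beta^{(i)},\psi_z\rangle,\qquad c_z=\sum_i\langle o^{(i)},\psi_z\rangle. \tag{2.2}$$
The updated list $\gamma_k$ consists of the legacy tracks $(1-p_D)\alpha^{(i)}$ and one track $(r_z,p_z)$ for each $z$, given by the following table.

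| Filter | $r_z$ | $p_z$ |
|---|---|---|
| MeMBer [1] | $a_z/(\kappa_z+a_z)$ | $\psi_z\sum_i\alpha^{(i)}/a_z$ |
| CBMeMBer as in [3] | $b_z/(\kappa_z+a_z)$ | $\psi_z\sum_i\alpha^{(i)}/a_z$ |
| Original CBMeMBer [2] | $b_z/(\kappa_z+a_z)$ | $\psi_z\sum_i o^{(i)}/c_z$ |

The measures $o^{(i)}$ are used only by the last filter. Since $1-r^{(i)}\le d_i$, we have $b_z\le a_z$, and all existence probabilities lie in $[0,1]$. The number of tracks after the update at time $k$ is denoted by $M_k$. It is nondecreasing in $k$.

## 3. SMC-MeMBer and SMC-CBMeMBer Filters

Hats denote particle approximations, and $\hat\gamma_0=\gamma_0$. Each step consists of resampling and prediction by one of the two schemes below, followed by the update of Section 2 applied to the weighted particles. A measure whose formula has a zero denominator is set to zero, and a track of mass zero is given an arbitrary density. Probabilities refer to the random sampling only.

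*Scheme A (general proposals).* This is the algorithm analyzed in [3]. For each track, choose $L^{(i)}\ge L$ and draw $x_1,\dots,x_{L^{(i)}}$ independently from $\hat p^{(i)}_{k-1}$. Move $x_j$ to $y_j\sim q^{(i)}_k(\cdot\mid x_j)$, and set
$$\omega_j=p_{S,k}(x_j)\frac{df_{k|k-1}(\cdot\mid x_j)}{dq_k^{(i)}(\cdot\mid x_j)}(y_j),\qquad
\hat r^{(i)}_{k|k-1}=\frac{\hat r^{(i)}_{k-1}}{L^{(i)}}\sum_jp_{S,k}(x_j),\qquad
\hat p^{(i)}_{k|k-1}=\frac{\sum_j\omega_j\delta_{y_j}}{\sum_j\omega_j}.$$
A birth track keeps its exact existence probability. Its density is approximated in the same self-normalized way, from at least $L$ draws from a proposal $q^{(i)}_{\Gamma,k}$, with weights $\omega_j=(dp^{(i)}_{\Gamma,k}/dq^{(i)}_{\Gamma,k})(y_j)$. Given the past, all particles are drawn independently.

*Scheme B (unbiased sampling with small weights).* Given the past, $\hat\gamma_{k|k-1}$ is a sum of finitely many independent random positive measures, each of mass at most $1/L$. Its conditional mean is the exact prediction of $\hat\gamma_{k-1}$, and each track has mass at most one.

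For example, draw $L^{(i)}=\lceil L\hat r^{(i)}_{k-1}\rceil$ ancestors $x_j$ from $\hat p^{(i)}_{k-1}$ by multinomial, stratified, or residual resampling. Move them by $f_{k|k-1}$ and give them weights $\hat r^{(i)}_{k-1}p_{S,k}(x_j)/L^{(i)}$. Treat births likewise, sampling from the birth densities.

One may also first delete each track with $r<1/L$ with probability $1-Lr$, and otherwise raise its existence probability to $1/L$. This is the classical roulette rule; see [14] for a related resampling method. The expected number of particles is then at most $2L$ times the total existence probability of the old and newborn tracks, however many tracks there are.

## 4. Convergence of the Errors for the SMC-MeMBer and SMC-CBMeMBer Filters

Fix $k\ge1$. We assume that, for some $\Lambda\ge2$, the following conditions hold at times $1,\dots,k$. The first two concern only the exact filter.

1. For all $i$ and $z$, $d_i\ge1/\Lambda$ and $\kappa_z+a_z>0$. Moreover,
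$$\sum_{z\in Z}\frac{\psi_z(x)}{\kappa_z+a_z}\le\Lambda\qquad\text{for all }x\in E.$$
2. For both CBMeMBer filters, $0<a_z\le\Lambda b_z$ and $\psi_z\le\Lambda a_z$ for all $z$. For the original CBMeMBer filter, also $1-r^{(i)}\ge1/\Lambda$ for every predicted track.
3. For Scheme A, $p_S\ge1/\Lambda$, and the importance ratios $df/dq$ and $dp_\Gamma/dq_\Gamma$ exist and are at most $\Lambda$.

These conditions do not limit the size of the scene. Suppose, for instance, that the sensor noise is Gaussian, that $\kappa_z\ge\kappa_0>0$, and that $p_S,r_\Gamma\le1-\varepsilon$. Suppose also that each unit cube of the measurement space contains at most $\nu$ measurements per scan. Then $d_i\ge1-r^{(i)}\ge\varepsilon$ and $b_z\ge\varepsilon a_z$, and the sum in Assumption 1 is at most $\nu/\kappa_0$ times a constant determined by the noise covariance. The remaining part of Assumption 2 holds if $\sum_ir_\Gamma^{(i)}\langle p_\Gamma^{(i)},\psi_z\rangle$ is bounded below over $z\in Z$. No condition on the motion model is needed.

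In the statements below, $M=M_k$ and $C=C_0^k$, where $C_0$ depends **only on $\Lambda$**. The pair $(\gamma,\hat\gamma)$ is either the predicted or the updated pair at time $k$, for any of the three filters and either scheme. Test functions are measurable.

**Theorem 4.1.** *Let Assumptions 1–3 hold and let $L\ge2C$. There is an event $\Omega$ with*
$$P(\Omega^c)\le CMe^{-L/C} \tag{4.1}$$
*such that, for every $\varphi$ with $0\le\varphi\le1$ and every real $t$ with $C(1+|t|)\le L$,*
$$E\left[1_\Omega\,e^{t\langle\hat\gamma,\varphi\rangle}\right]\le\exp\left\{\left(t+\frac{C(|t|+t^2)}{L}\right)\langle\gamma,\varphi\rangle\right\}. \tag{4.2}$$

*For the MeMBer filter with Scheme B, suppose in addition that $\kappa_z>0$, that $\sum_z\psi_z/\kappa_z\le\Lambda$, and that all predicted existence probabilities of the particle filter are at most $1-1/\Lambda$. Then one can take $P(\Omega)=1$, so that $M$ does not appear at all.*

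The proof is given in Appendix A.4. The error term in (4.2) is proportional to $\langle\gamma,\varphi\rangle$, and the next two propositions follow from this. They are proved in Appendix A.5.

**Proposition 4.2.** *Let Assumptions 1–3 hold, and put $m=\langle\gamma,|\varphi|\rangle$.*

*(a) If $L\ge2C$ and $0\le\varphi\le1$, then for every $x>0$,*
$$P\left(|\langle\hat\gamma-\gamma,\varphi\rangle|>\frac{Cm}{L}+2\sqrt{\frac{Cmx}{L}}+\frac{4Cx}{L}\right)\le2e^{-x}+P(\Omega^c). \tag{4.3}$$

*(b) If $L\ge C\log(2M)$ and $|\varphi|\le1$, then*
$$\left|E\langle\hat\gamma-\gamma,\varphi\rangle\right|\le\frac{C(m+1)}{L},\qquad
E\left[\langle\hat\gamma-\gamma,\varphi\rangle^2\right]\le C\left(\frac mL+\frac{m^2+1}{L^2}\right). \tag{4.4}$$

**Proposition 4.3.** *Let Assumptions 1–3 hold, let $L\ge C\log(2M)$, and let $\varphi$ be a function on $E$ with $|\varphi|\le1$.*

*(a) Every predicted or updated track $(r,p)$ at time $k$ satisfies*
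$$E\left[(\hat r-r)^2\right]\le C\left(\frac rL+\frac1{L^2}\right),\qquad\text{and, if }r>0,\qquad E\left[\langle\hat p-p,\varphi\rangle^2\right]\le\frac{C}{rL}. \tag{4.5}$$

*(b) For $z\in Z_k$ with $a_z>0$, put $N_z=a_z/\sup\psi_z$. Then*
$$E\left[(\hat r_z-r_z)^2\right]+E\left[\langle\hat p_z-p_z,\varphi\rangle^2\right]\le C\left(\frac1{N_zL}+\frac1{L^2}\right). \tag{4.6}$$

We compare these results with [3].

First, consider a fixed scene in which the constants of [3] are finite. Then Assumptions 1–3 hold for some $\Lambda$, apart from the degenerate CBMeMBer case $b_z=0$. So (4.5) recovers the rate of [3, Propositions 4.1 and 4.2] for every track with $r>0$; values of $L$ below the threshold are absorbed in the constant. The factor $1/r$ in the density bound does not occur in [3], but it is a constant in a fixed scene.

Second, $N_z$ is an effective number of targets that can explain $z$. It is at least $n\inf\psi_z/\sup\psi_z$, where $n$ is the predicted number of targets. It was remarked in [3] that the error bound of a measurement-updated track decreases with $n$, but that bound is never of smaller order than $1/L$. By (4.6), the error is $O(1/L^2)$ once $N_z\ge L$.

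Third, a union bound in (4.3) shows that, for $L\ge C\log(2M)$ with $C_0$ large enough, all $M$ existence probabilities are simultaneously accurate to $O(\sqrt{\log(2M)/L})$ with probability at least $1-O(1/M)$.

## 5. Examples

The following examples show that the main features of the bounds are necessary. Each uses Scheme A with exactly $L$ particles per track, taking the transition and birth laws as proposals.

**Example 5.1 (the orders in (4.4) and (4.6) are attained).** Let $E=[0,1]$ and $k=1$, with no initial tracks. Take $n$ birth tracks, each uniform with existence probability $1/2$. Let $p_D=1_{[0,1/2]}$, and let there be one measurement, with $\psi_z=p_D$ and $\kappa_z=n$. The assumptions hold with $\Lambda=3$ for every $n$, and $N_z=n/3$.

Let $u_i$ be the fraction of the particles of track $i$ that fall in $[0,1/2]$, so that $\operatorname{Var}u_i=1/(4L)$. Put $w(u)=u/(2-u)$. Then $\langle\hat\alpha^{(i)},\psi_z\rangle=w(u_i)$, and legacy track $i$ has existence probability $(1-w(u_i))/2$. Since $w'\ge1/2$ and $w''\ge1/2$ on $[0,1]$,
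$$\operatorname{Var}w(u_i)\ge\frac1{16L},\qquad E\,w(u_i)-w(1/2)\ge\frac1{16L}.$$
Hence $\bar w=n^{-1}\sum_iw(u_i)$ satisfies
$$E\left[(\bar w-w(1/2))^2\right]\ge\frac1{16nL}+\frac1{256L^2}. \tag{5.1}$$

For all three filters, the total legacy mass has exact value $m=n/3$ and estimate $n(1-\bar w)/2$. Its mean-square error is therefore at least $n/(64L)+n^2/(1024L^2)$, which matches (4.4). For the MeMBer filter, $\hat r_z=\bar w/(1+\bar w)$ has slope at least $1/4$ in $\bar w$, so (5.1) also matches (4.6).

In this example the filter's cardinality distribution has standard deviation of order $\sqrt n$. As $n\to\infty$, the root-mean-square error of the estimated number of targets is $o(\sqrt n)$ if and only if $L/\sqrt n\to\infty$.

**Example 5.2 (exponential growth in time is necessary).** Let $E=[0,1)$, with deterministic motion $x\mapsto2x \bmod 1$. Let $p_S=1/2$ and $p_D=1$, with no births and one uniform initial track of existence probability $1/2$. Each scan has one measurement, with $\psi_z=1_{[0,1/2)}$ and $\kappa_z=1/6$.

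At every step the only nonzero predicted track is uniform with $r=1/4$. Thus $a_z=b_z=1/6$ and $r_z=1/2$. The assumptions hold with $\Lambda=6$ at all times, and $M_k=k+1$.

An initial particle can have a descendant of positive mass at time $k$ only if its first $k$ iterates lie in $[0,1/2)$. This has probability $2^{-k}$. Hence $P(\hat r_z=0)\ge1-L2^{-k}$, and the mean-square error at time $k$ is at least $1/8$ when $L=2^{k-1}$. So the constant in Proposition 4.3 must grow exponentially in $k$.

**Example 5.3 (the condition $\psi_z\le\Lambda a_z$ cannot be dropped).** Let $E=[0,1)\times\{1,2\}$ and $k=1$, with no initial tracks. Take two birth tracks, uniform on the two copies of $[0,1)$, with existence probabilities $2/5$ and $2/3$. Let $p_D=1/2$. Divide $[0,1)$ into $L^3$ equal intervals. For each interval take one measurement with $\kappa_z=1$, and let $\psi_z$ equal $1/2$ on both copies of that interval and zero elsewhere. All the other conditions hold with $\Lambda=3$, and $\log M=O(\log L)$.

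Consider the total mass that the measurement-updated tracks give to the first copy. The measures $\alpha^{(i)}$ have masses $1/2$ and $1$, the $\beta^{(i)}$ have masses $3/8$ and $1/2$, and the $o^{(i)}$ have masses $2/3$ and $2$. As $L\to\infty$, the exact value therefore tends to $7/48$ for the CBMeMBer filter of [3] and to $7/64$ for the original one.

With probability at least $1-2/L$, the $2L$ particles lie in distinct intervals. Both particle filters then return $(3/16)/(1+1/(4L))$. So their errors do not tend to zero, whereas Proposition 4.2 still applies to the MeMBer filter.

## 6. Conclusions and Future Work

Under Assumptions 1–3 and at a fixed horizon, the error of the SMC-MeMBer and SMC-CBMeMBer filters is governed by the mass of the quantity being estimated. A number of particles per track that is logarithmic in the number of tracks controls all existence probabilities at once. Estimating the total number $n$ of targets to accuracy $o(\sqrt n)$ can require $L\gg\sqrt n$. Two questions remain open: which stability conditions make these bounds uniform in time as well, and how deterministic threshold pruning affects them.

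## Appendix

## A.

All measures are finite and positive unless stated otherwise, and $\mu(f)=\langle\mu,f\rangle$. A functional of $\mu$ is *smooth* if it is a $C^\infty$ function of finitely many integrals of bounded functions. A function $H_\mu(x)$ is smooth if it is a finite sum of smooth functionals multiplied by bounded functions of $x$. We write $D_x$ for the derivative with respect to $\mu$ in the direction $\delta_x$. Thus $\frac{d}{dv}F(\mu+v\eta)=\int D_xF\,\eta(dx)$ for a signed measure $\eta$.

Let $R\ge1$. A smooth functional $F\ge0$ is *$R$-regular* if there is a smooth $H=H_\mu(x)\ge0$ such that, for all $\mu,x,y$,
$$|D_xF|\le H(x)\le R,\qquad \mu(H)\le RF(\mu), \tag{A.1}$$
$$|D_xD_yF|\le R\,(H(x)+H(y)),\qquad |D_yH(x)|\le R\,(H(x)+H(y)). \tag{A.2}$$
If $0\le\varphi\le1$, then $F(\mu)=\mu(\varphi)$ is $1$-regular, with $H=\varphi$.

### A.1. Maps That Preserve Regularity

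Let $K\ge1$. A *$K$-layer* is a map
$$T\mu=\rho+\sum_jG_j(\mu)\,\mu P_j,$$
where the sum is finite, $\rho$ is a fixed measure, the $P_j$ are positive kernels, and the $G_j$ are smooth. We require functions $n_j\ge0$ and numbers $\lambda_j\ge0$ such that, with $h_j=n_j/(1+\mu(n_j))$,
$$n_j\le K,\qquad P_j1\le\lambda_jn_j,\qquad\sum_j\lambda_jn_j\le K, \tag{A.3}$$
$$0<G_j\le K,\qquad|D_xG_j|\le KG_jh_j(x),\qquad|D_xD_yG_j|\le KG_jh_j(x)h_j(y). \tag{A.4}$$
The number of terms is unrestricted.

**Lemma A.1.** *If $F$ is $R$-regular and $T$ is a $K$-layer, then $F\circ T$ is $3K^3R$-regular.*

*Proof.* Define the positive kernel
$$J_x=K\sum_jG_j\left[P_j(x,\cdot)+h_j(x)\,\mu P_j\right].$$
Since $\mu(h_j)\le1$ and $h_j(x)\mu(P_j1)\le\lambda_jn_j(x)$, we have
$$J_x(1)\le2K^3,\qquad\int\mu(dx)J_x\le2K\,T\mu. \tag{A.5}$$
Using $D_yh_j(x)=-h_j(x)h_j(y)$, we compute
$$\begin{aligned}
D_xT&=\sum_j\left[G_jP_j(x,\cdot)+D_xG_j\,\mu P_j\right],\\
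D_xD_yT&=\sum_j\left[D_yG_j\,P_j(x,\cdot)+D_xG_j\,P_j(y,\cdot)+D_xD_yG_j\,\mu P_j\right],\\
D_yJ_x&=K\sum_j\Big\{D_yG_j\left[P_j(x,\cdot)+h_j(x)\mu P_j\right]+G_jh_j(x)\left[P_j(y,\cdot)-h_j(y)\mu P_j\right]\Big\}.
\end{aligned}$$
By (A.4) and $h_j\le K$, the total variation measures satisfy
$$|D_xT|\le J_x,\qquad|D_xD_yT|\le K^2(J_x+J_y),\qquad|D_yJ_x|\le K^2(J_x+J_y). \tag{A.6}$$

Let $H$ be the function associated with $F$, evaluated at $T\mu$, and put $H'(x)=J_x(H)$. This function is smooth. By (A.5) and (A.6),
$$|D_x(F\circ T)|\le H'(x)\le2K^3R,\qquad\mu(H')\le2K\,(T\mu)(H)\le2KR\,F(T\mu).$$
By the chain rule, (A.2), and (A.6), both $|D_xD_y(F\circ T)|$ and $|D_yH'(x)|$ are at most
$$R\iint\big(H(u)+H(v)\big)J_x(du)J_y(dv)+K^2\big(H'(x)+H'(y)\big).$$
By (A.5), this is at most $(2K^3R+K^2)(H'(x)+H'(y))$. ∎

### A.2. One Sampling Step

**Lemma A.2.** *Let $F$ be $R$-regular. Let $\hat\mu=\sum_j\xi_j$ be a finite sum of independent random measures, each of mass at most $w$. Put $\bar\mu=E\hat\mu$ and $\theta=128R^2w$. If $\theta(1+|t|)\le1$, then*
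$$E\,e^{tF(\hat\mu)}\le\exp\left\{\big(t+\theta(|t|+t^2)\big)F(\bar\mu)\right\}.$$

*Proof.* Put $\Delta=\theta(|t|+t^2)$, so that $\Delta\le|t|$. For $0\le u\le1$, define
$$\mu_u=u\hat\mu+(1-u)\bar\mu,\qquad s=t+(1-u)\Delta,\qquad\Phi(u)=E\,e^{sF(\mu_u)}.$$
The claim is $\Phi(1)\le\Phi(0)$, so it suffices to show that $\Phi'\le0$. All the measures below have bounded mass, which justifies differentiation under the expectation.

Fix $u$ and write $X(\mu)=e^{sF(\mu)}$. Then
$$\Phi'(u)=-\Delta\,E\left[F(\mu_u)X(\mu_u)\right]+\sum_je_j,\qquad e_j=E\int D_xX(\mu_u)\,(\xi_j-E\xi_j)(dx). \tag{A.7}$$

Fix $j$, and let $\xi_j'$ be a copy of $\xi_j$ that is independent of everything else. Put $\eta=\xi_j+\xi_j'$ and $\nu_v=\mu_u+vu(\xi_j'-\xi_j)$ for $0\le v\le1$. The measures $\nu_v$ are positive. Exchanging $\xi_j$ and $\xi_j'$ preserves the joint law and exchanges $\nu_0$ and $\nu_1$. Hence
$$e_j=E\int\left[D_xX(\nu_0)-D_xX(\nu_1)\right]\xi_j(dx). \tag{A.8}$$

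Let $B=\max_v\eta(H_{\nu_v})$. Since $\eta$ has mass at most $2w$,
$$\iint\big(H_{\nu_v}(x)+H_{\nu_v}(y)\big)\,\eta(dx)\eta(dy)\le4wB. \tag{A.9}$$
By (A.1) and (A.2),
$$|D_xD_yX|\le R(|s|+s^2)\,X\,\big(H(x)+H(y)\big).$$
Integrating along the segment $\nu_v$ in (A.8) gives
$$|e_j|\le4uRw(|s|+s^2)\,E\left[B\max_vX(\nu_v)\right]. \tag{A.10}$$

We now compare the two factors in this expectation with their values at the endpoints. By (A.1), $F(\nu_v)$ varies by at most $2Rw$. Also $|s|\le2|t|$, so $2Rw|s|\le1/32$. Therefore
$$\max_vX(\nu_v)\le2\min_vX(\nu_v).$$
By (A.2) and (A.9), the functions $v\mapsto\xi_j(H_{\nu_v})$ and $v\mapsto\xi'_j(H_{\nu_v})$ are Lipschitz with constant $4RwB\le B/2$. Compare the first with its value at $0$ and the second with its value at $1$. This gives
$$B\le\xi_j(H_{\nu_0})+\xi_j'(H_{\nu_1})+B/2.$$
Consequently,
$$B\max_vX(\nu_v)\le4\left[X(\nu_0)\,\xi_j(H_{\nu_0})+X(\nu_1)\,\xi_j'(H_{\nu_1})\right].$$
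The two terms on the right have the same expectation. So (A.10) yields
$$|e_j|\le32Rw(|s|+s^2)\,E\left[X(\mu_u)\,u\xi_j(H_{\mu_u})\right].$$

Finally, $u\sum_j\xi_j\le\mu_u$ and $\mu_u(H_{\mu_u})\le RF(\mu_u)$. Since $|s|+s^2\le4(|t|+t^2)$, we obtain
$$\sum_j|e_j|\le\Delta\,E\left[F(\mu_u)X(\mu_u)\right].$$
By (A.7), $\Phi'(u)\le0$. ∎

### A.3. The Filters as Compositions of Layers

We now build layers that agree with the filter near its exact trajectory. Throughout, $K$ depends only on $\Lambda$, and $\delta=1/(16\Lambda)$.

*Truncation.* Each nonconstant coefficient below is a rational function $g$ of at most three *arguments* $v_c=\mu(n_{j,c})$, where $0\le n_{j,c}\le\Lambda$. It has a *center* $v^\circ$ with coordinates in $[0,\Lambda]$. On the cube $|v-v^\circ|_\infty\le2\delta$, the function $g$ will be positive, and $g$, $1/g$, and the first two derivatives of $g$ will be bounded in terms of $\Lambda$.

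Fix a smooth function $\chi$ with values in $[0,1]$, equal to one when $|v|_\infty\le\delta$ and to zero when $|v|_\infty\ge2\delta$. Set
$$G_j=\chi(v-v^\circ)\,g(v)+\big(1-\chi(v-v^\circ)\big)\,g(v^\circ),\qquad n_j=\sum_cn_{j,c}.$$
Then $G_j$ is bounded above and below in terms of $\Lambda$. Its first and second derivatives are bounded by constant multiples of $n_j(x)$ and $n_j(x)n_j(y)$, and they vanish unless $\mu(n_j)\le3(\Lambda+1)$. Hence (A.4) holds.

For a linear term with $P_j1\le1$, we take $G_j=n_j=\lambda_j=1$. Unless stated otherwise, $\lambda_j=1$ below.

*Prediction.* The exact prediction map $\Pi_l$ at time $l$ is one linear term plus the fixed birth measure. It is therefore a layer.

*First update layer $U_l$.* This layer maps the predicted measure to an *intermediate measure* on three labeled copies of its space. For track $i$, the arguments $v_1$ and $v_2$ are its mass and its integral of $p_D$. They are centered at their values in the exact filter. The track is placed in copies 1, 2, and 3 with coefficients
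$$\frac1{1-v_2},\qquad\frac1{1-v_2}+\frac{1-v_1}{(1-v_2)^2},\qquad\frac1{1-v_1}.$$
Without truncation, the three copies carry $\alpha^{(i)}$, $\alpha^{(i)}+\beta^{(i)}$, and $o^{(i)}$. Copy 3 is included only for the original CBMeMBer filter.

On the cube, $1-v_2\ge7/(8\Lambda)$ and $(1-v_1)/(1-v_2)\ge-1/7$. When copy 3 is present, $1-v_1\ge7/(8\Lambda)$ as well. This gives the required bounds on $g$. Different tracks occupy disjoint sets, so (A.3) holds.

*Second update layer $V_l$.* The legacy tracks come from one linear term, which multiplies copy 1 by $1-p_D$. There is one further term for each measurement $z$. In its definition, $a_z,b_z,c_z$ and $s_z=\kappa_z+a_z$ are the fixed values in the exact filter.

For the MeMBer filter, the kernel $P_z$ multiplies copy 1 by $\psi_z/s_z$ and changes all labels to $z$. The single argument $v_1$ is the integral of $\psi_z/s_z$ over copy 1, with center $a_z/s_z$. The coefficient is
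$$g=\frac1{\kappa_z/s_z+v_1}.$$
Its denominator is within $2\delta$ of one on the cube, and Assumption 1 gives (A.3).

For the CBMeMBer filters, $v_c$ is the integral of $\psi_z/a_z$ over copy $c$. The centers are $1$, $1+b_z/a_z$, and, when copy 3 is present, $c_z/a_z\in[1,\Lambda]$. Let $c^*=1$ for the version of [3] and $c^*=3$ for the original version. The kernel $P_z$ multiplies copy $c^*$ by $\psi_z/s_z$ and changes all labels to $z$. The coefficient is
$$g=\frac{v_2-v_1}{v_{c^*}\left[1+(a_z/s_z)(v_1-1)\right]}.$$
On the cube, $v_2-v_1\ge3/(4\Lambda)$ and both factors of the denominator are at least $1/2$. Take $\lambda_z=a_z/s_z$. Then $n_z\le\Lambda$ by Assumption 2, and $\sum_z\lambda_zn_z\le\Lambda$ by Assumption 1. Hence (A.3) holds.

In all three cases, substitution in the table of Section 2 shows that the untruncated composition $V_l\circ U_l$ is the filter update.

*Sampling and normalization.* In Scheme B, let $\hat\mu_l=\hat\gamma_{l|l-1}$ and let $W_l$ be the identity.

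In Scheme A, add a point $*$ to $E$. Let $\hat\mu_l$ be the sum, over all tracks $i$ and their particles $j$, of
$$\frac1{L^{(i)}}\left(\omega_j\,\delta_{(i,y_j)}+p_{S,l}(x_j)\,\delta_{(i,*)}\right),$$
where $p_{S,l}(x_j)$ is replaced by one for a birth track. For track $i$, let $v_1$ and $v_2$ be the masses of $\{i\}\times E$ and $\{(i,*)\}$. Both are centered at their common conditional mean. This mean is $\langle\hat p^{(i)}_{l-1},p_{S,l}\rangle$, or one for a birth track, so it lies in $[1/\Lambda,1]$.

The layer $W_l$ restricts the measure to $\{i\}\times E$ and multiplies it by $\hat r^{(i)}_{l-1}$ (or $r^{(i)}_{\Gamma,l}$) and by the truncation of $v_2/v_1$. Given the past, it is a $K$-layer. Without truncation, it maps $\hat\mu_l$ to $\hat\gamma_{l|l-1}$.

In both schemes, given the past $\mathcal F_{l-1}$, the measure $\hat\mu_l$ is a sum of independent measures of mass at most $2\Lambda/L$, and
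$$W_l\big(E[\hat\mu_l\mid\mathcal F_{l-1}]\big)=\Pi_l\hat\gamma_{l-1}. \tag{A.11}$$

### A.4. Proof of Theorem 4.1

Apply the truncated layers $W_l,U_l,V_l$ successively to $\hat\mu_l$. Call time $l$ *good* if every argument that occurs is within $\delta$ of its center. At a good time no truncation is active. The three outputs are then the actual predicted, intermediate, and updated measures of the particle filter. Let $\Omega_l$ be the event that times $1,\dots,l$ are good, with $\Omega_0$ the whole sample space, and put $\Omega=\Omega_k$.

*The exponential inequality.* Fix $\varphi$ with $0\le\varphi\le1$. Let $F_k(\mu)$ be one of
$$\mu(\varphi),\qquad(U_k\mu)(\varphi),\qquad(V_kU_k\mu)(\varphi),$$
and let $m=F_k(\gamma_{k|k-1})$. Define
$$F_{l-1}=F_l\circ\Pi_l\circ V_{l-1}\circ U_{l-1}\quad(2\le l\le k),\qquad Y_l=F_l(W_l\hat\mu_l),\qquad Y_0=F_1(\Pi_1\gamma_0).$$
The exact filter lies at the centers of all the update layers, so $Y_0=m$. On $\Omega_{l-1}$ we have $F_l(\Pi_l\hat\gamma_{l-1})=Y_{l-1}$.

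By Lemma A.1, each $F_l\circ W_l$ is $R$-regular with $R=(3K^3)^{3k}$. Put $\theta=256\Lambda R^2/L$ and $C_1=4k\theta L$. Then $C_1$ is at most the $k$th power of a constant depending only on $\Lambda$.

Suppose that $C_1(1+|t|)\le L$. Define $t_k=t$ and $t_{l-1}=t_l+\theta(|t_l|+t_l^2)$. Downward induction gives
$$0\le t_l-t\le4(k-l)\theta(|t|+t^2)\le\frac{C_1(|t|+t^2)}L\le|t|.$$
In particular, $\theta(1+|t_l|)\le1$ for every $l$. Lemma A.2, applied conditionally, and (A.11) give
$$1_{\Omega_{l-1}}E\left[e^{t_lY_l}\mid\mathcal F_{l-1}\right]\le1_{\Omega_{l-1}}e^{t_{l-1}Y_{l-1}}.$$
The events $\Omega_l$ decrease. Iterating and using $m\ge0$, we obtain
$$E\left[1_{\Omega_{k-1}}e^{tY_k}\right]\le e^{t_0m}\le\exp\left\{\left(t+\frac{C_1(|t|+t^2)}L\right)m\right\}. \tag{A.12}$$
On $\Omega$, the variable $Y_k$ is the actual particle estimate. This proves (4.2), and it proves the same inequality for the intermediate measure.

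*The probability of $\Omega$.* Inequality (A.12) also holds with $k$ replaced by any $l\le k$, with the same $C_1$. An argument of $U_l$ or $V_l$ equals $\Lambda Y_l$ for the test function $\varphi=n_{j,c}/\Lambda$. Its center is $\Lambda m$, with $m\le1$.

Put $\epsilon=\delta/\Lambda$ and $t=\epsilon L/(4C_1)$, which is admissible when $L\ge2C_1$. Markov's inequality, applied with $t$ and $-t$, gives
$$P\left(\Omega_{l-1}\cap\{|Y_l-m|>\epsilon\}\right)\le2\exp\left\{-t\epsilon+\frac{C_1(t+t^2)}L\right\}\le2\exp\left\{1-\frac{\epsilon^2L}{8C_1}\right\}.$$
Given the past, an argument of $W_l$ is an average of at least $L$ independent variables in $[0,\Lambda]$. By Hoeffding's inequality, it deviates from its center by more than $\delta$ with probability at most $2e^{-2\epsilon^2L}$.

There are at most $7M$ distinct arguments at each time. Summing over the arguments and over the first time that is not good proves (4.1), for a sufficiently large $C_0$.

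*The last assertion.* Under the additional hypotheses, choose the layers differently. In $U_l$ only copy 1 is needed. Choose its coefficient to be a smooth function of $(v_1,v_2)$, bounded above and below in terms of $\Lambda$, that equals $1/(1-v_2)$ on $[0,1]\times[0,1-1/\Lambda]$ and is constant outside a fixed bounded set.

In $V_l$, let $n_z=\psi_z/\kappa_z$ on copy 1, let $P_z$ multiply by $n_z$ and change all labels to $z$, and let $G_z=1/(1+\mu(n_z))$. Then $D_xG_z=-G_zh_z(x)$ and $D_xD_yG_z=2G_zh_z(x)h_z(y)$, so (A.3) and (A.4) hold without truncation.

These layers reproduce both the exact filter and the particle filter surely. The proof of (A.12) therefore applies with every $\Omega_l$ equal to the whole sample space. ∎

### A.5. Proofs of Propositions 4.2 and 4.3

Here $C$ is the constant of Theorem 4.1, and $C'$ denotes quantities bounded by a fixed polynomial in $C$ and $\Lambda$. They are absorbed at the end by enlarging $C_0$.

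*Proof of Proposition 4.2.* Let $0\le\varphi\le1$ and $Y=\langle\hat\gamma,\varphi\rangle$. For $0<t\le L/(2C)$ and $y>0$, inequality (4.2) with $t$ and $-t$ gives
$$P\left(\Omega\cap\{|Y-m|>Cm/L+y\}\right)\le2\exp\{-ty+Cmt^2/L\}.$$
Choose
$$y=2\sqrt{Cmx/L}+4Cx/L,\qquad t=\min\left\{\sqrt{xL/(Cm)},\ L/(2C)\right\},$$
where the first entry is infinite if $m=0$. Then $ty\ge2x$ and $Cmt^2/L\le x$, so the probability is at most $2e^{-x}$. This proves (a). Integrating the same tail bound gives
$$E\left[1_\Omega(Y-m)^2\right]\le C'\left(\frac mL+\frac{m^2+1}{L^2}\right). \tag{A.13}$$

If $L\ge C'\log(2M)$ with $C'$ large enough, then (4.1) gives
$$P(\Omega^c)\le\frac12,\qquad M^2P(\Omega^c)\le Ce^{-L/(2C)}\le\frac{8C^3}{L^2}. \tag{A.14}$$
Since $Y$ and $m$ lie in $[0,M]$, the mean-square bound follows from (A.13) and (A.14).

For the bias, Jensen's inequality and (4.2) with $t=\pm1$ give
$$\left|E[Y\mid\Omega]-m\right|\le\frac{2Cm}L-\log P(\Omega)\le\frac{2Cm}L+2P(\Omega^c).$$
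Also $|EY-E[Y\mid\Omega]|\le MP(\Omega^c)$. With (A.14), this proves the bias bound.

For signed $\varphi$, apply these estimates to its positive and negative parts. ∎

*Proof of Proposition 4.3.* If $B>0$, $\hat A=\hat q\hat B$, and $|\hat q|\le1$, then
$$\left|\hat q-\frac AB\right|=\frac{|(\hat A-A)-\hat q(\hat B-B)|}{B}\le\frac{|\hat A-A|+|\hat B-B|}{B}. \tag{A.15}$$

For (a), apply (4.4) to the indicator of the track, for which $m=r\le1$. This gives the bound for $\hat r$. Next apply (A.15) with $A=r\langle p,\varphi\rangle$ and $B=r$. This gives
$$E\left[\langle\hat p-p,\varphi\rangle^2\right]\le C'\left(\frac1{rL}+\frac1{(rL)^2}\right).$$
If $rL\ge1$, the second term is at most the first. If $rL<1$, the claim is immediate because the error is at most $2$.

For (b), both $r_z$ and $\langle p_z,\varphi\rangle$ are ratios $A/B$ with $B\ge a_z$. Apart from the constant $\kappa_z$, their numerators and denominators are sums or differences of at most two integrals of $\psi_z$ or $\varphi\psi_z$ over copies of the intermediate measure.

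By (A.12), estimate (A.13) holds for that measure too. Apply it to the positive and negative parts of $\psi_z/\sup\psi_z$ and $\varphi\psi_z/\sup\psi_z$ on each copy. Their exact integrals are at most $\Lambda N_z$. By (A.15), the squared errors of both ratios, restricted to $\Omega$, have expectation at most
$$\frac{C'}{N_z^2}\left(\frac{N_z}L+\frac{N_z^2+1}{L^2}\right)=C'\left(\frac1{N_zL}+\frac1{L^2}+\frac1{(N_zL)^2}\right).$$
The last term is removed as in (a). Outside $\Omega$ the errors are at most $2$, so their contribution is at most $C'/L^2$ by (A.14). This proves (4.6). ∎

## Nomenclature

| Symbol | Meaning |
|---|---|
| $\gamma^{(i)}=r^{(i)}p^{(i)}$ | Track $i$, viewed as a measure |
| $\hat\gamma$ | Particle approximation of $\gamma$ |
| $f_{k\vert k-1}$ | Single-target Markov transition kernel |
| $p_S,\ p_D$ | Survival and detection probabilities |
| $\psi_z,\ \kappa_z$ | Likelihood of, and clutter intensity at, measurement $z$ |
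| $M_k$ | Number of tracks after the update at time $k$ |
| $L$ | Minimum number of particles per track (Scheme A), or reciprocal of the largest permitted weight (Scheme B) |
| $N_z$ | Effective number of targets for $z$, equal to $a_z/\sup\psi_z$ |
| $\Lambda$ | Constant in Assumptions 1–3 |
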